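\documentclass[12pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[The gap between two scalar ORCs]{Quadratic curvature as the gap between weighted and unweighted means of Ollivier-Ricci curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Weyl}{Weyl}
\DeclareMathOperator{\SORC}{SORC}
\DeclareMathOperator{\MORC}{MORC}
\DeclareMathOperator{\VORC}{VORC}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
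\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Hickok and Blumberg recover scalar curvature from a random geometric graph by averaging the Ollivier-Ricci curvatures of the edges at a node, weighted by squared length. We ask what the weights contribute. The weighted and unweighted means agree to leading order, and we show that their rescaled difference converges to an explicit invariant that involves the full Riemann tensor. Its integral is nonnegative for every closed $n$-manifold if and only if $n\le4$. In dimension four it yields a Chern-Gauss-Bonnet formula for random geometric graphs. The main step is to compute Ollivier's curvature of an arbitrary Riemannian manifold through fourth order.
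\end{abstract}

\maketitle

\section{Introduction}

Ricci curvature and scalar curvature are obtained from the Riemann tensor $R$ by taking traces. In dimensions two and three, the Ricci tensor determines $R$. From dimension four onward it misses the Weyl tensor, which carries topological information. For example, a K3 surface and a flat four-torus can both be given zero Ricci curvature, but their Euler characteristics are $24$ and $0$.

Ollivier-Ricci curvature (ORC) assigns a number $\kappa_G(x,y)$ to each edge of a graph by comparing the length $w(x,y)$ of the edge with the cost of transporting the neighbors of $x$ to the neighbors of $y$. Ollivier \cite{ollivier} showed that the same construction, applied to geodesic balls of radius $\eps$, recovers Ricci curvature at order $\eps^2$. Van der Hoorn et al.\ \cite{hoorn} and Garc\'ia Trillos and Weber \cite{tw} transferred this result to random geometric graphs, and Arnaudon, Li, and Petko \cite{alp} treated non-uniform densities.

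A curvature on edges can be turned into a curvature on nodes in more than one way. In network science it is common to add or average over the incident edges without regard to their lengths \cite{sandhu,sreejith}. Hickok and Blumberg \cite{hb} proposed to weight each edge by its squared length. Writing $\avg_x$ for the average over the neighbors $y$ of $x$, the two definitions are
\[
\MORC(x):=\avg_x\kappa_G(x,y),\qquad \SORC(x):=\avg_x w(x,y)^2\kappa_G(x,y).
\]
The main theorem of \cite{hb} is that $\SORC$, suitably scaled, converges to the scalar curvature $S$.

\subsection*{Contributions}

We ask what information the weights add. To compare the two means on the same scale, we define
\[
\gap(x):=\frac{\SORC(x)}{\avg_x w(x,y)^2}-\MORC(x).
\]
The gap is positive when squared length and curvature are positively correlated among the edges at $x$. Both of its terms are asymptotic to the same multiple of $\eps^2S(x)$, so the results above, which identify leading terms, do not determine it.

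Let $M$ be a closed $n$-manifold with trace-free Ricci tensor $E$. Let $G_N$ be a random geometric graph on $M$ with $N$ nodes and connection threshold $\eps_N$, under the assumptions of \cite{hb} (see Section~\ref{sec:rgg}).

\begin{theorem}[see Theorem~\ref{thm:main}]
Let $\Gamma:=3|R|^2-6|E|^2+\frac2nS^2+8\Delta S$. As $N\to\infty$,
\[
\max_{x\in G_N}\Big|\frac{12n(n+2)^3(n+4)}{\eps_N^4}\gap(x)-\Gamma(x)\Big|\toP0.
\]
\end{theorem}

Theorem~\ref{thm:main} also identifies the leading error in the Hickok-Blumberg limit, at all nodes simultaneously. The integral of $\Gamma$ is nonnegative for $n\le4$ and can be negative for every $n\ge5$ (Corollary~\ref{cor:sign}). When $n=4$ it equals $\int_M(3|\Weyl|^2+S^2)$, so the gap supplies the part of the Chern-Gauss-Bonnet integrand that Ricci curvature misses. Let $\VORC(x):=\avg_x\kappa_G(x,y)^2-\MORC(x)^2$ be the variance of the edge curvatures at $x$.

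\begin{theorem}[see Corollary~\ref{cor:cgb}]
If $n=4$, then
\[
\sum_{x\in G_N}\frac{432\gap(x)-54\VORC(x)-6\MORC(x)^2}{\deg(x)}\toP\chi(M).
\]
\end{theorem}

The sum requires no normalization by $N$, $\eps_N$, or the volume of $M$. We also show that the two means together characterize flat manifolds (Corollary~\ref{cor:flat}), and that graphs sampled from a K3 surface can have positive $\SORC$ at every node, although this manifold has no metric of positive scalar curvature (Corollary~\ref{cor:k3}).

These results rest on Theorem~\ref{thm:expansion}, which gives Ollivier's curvature of a manifold with error $\cO(\eps^6)$. The error in \cite{ollivier,tw,alp} is $\cO(\eps^3)$, and to our knowledge the fourth-order term has not been computed before.

The closest result that we know is due to Gang \cite{gang}, who found the second-order term of the Gigli-Mantegazza flow \cite{gm} and showed that it distinguishes Ricci-flat metrics from flat ones. That flow is built from heat kernels at infinitesimally close points and from the $2$-Wasserstein metric. As in Gang's proof, we use the fact that an approximate optimizer determines the optimal value up to a quadratically small error. Here the cost is the distance itself, the potential must solve an eikonal equation, and the dependence on the separation of the two points is what produces the gap. Quadratic curvature invariants also occur in the classical expansions of volumes and mean values over small balls and spheres \cite{gv,gw}. For surfaces, Hayashi, Nomoto, and Suzuki \cite{hns} recover $\chi(M)$ from counts of paths and triangles in a random geometric graph.

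\section{Background and Assumptions}

\subsection{Riemannian geometry and curvature}

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, with distance $d_M$ and geodesic balls $B^M(x,\eps)$. Our conventions are
\[
R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]},\qquad R_{ijkl}=R(e_i,e_j)e_k\cdot e_l,\qquad \Ric_{jk}=R_{ijki},
\]
and $\Delta=\operatorname{tr}\nabla^2$. Frames are orthonormal, repeated indices are summed, and the squared norm of a tensor is the sum of the squares of all its components. With $E=\Ric-\frac Sng$, we have
\begin{equation}\label{eq:decomp}
|R|^2=|\Weyl|^2+\frac4{n-2}|E|^2+\frac2{n(n-1)}S^2\qquad(n\ge3).
\end{equation}
To a unit tangent vector $v$ we associate
\[
\rho:=\Ric(v,v),\qquad r:=\Ric(v)-\rho v,\qquad R_v:=R(\cdot,v)v,\qquad \iota_vR:=R(\cdot,\cdot)v.
\]
Thus $r\perp v$. We write $u^\perp$ for the component of $u$ orthogonal to $v$.

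We abbreviate
\[
\sigma_2:=\frac{\eps^2}{n+2},\qquad\sigma_4:=\frac{\eps^4}{(n+2)(n+4)}.
\]
The volume density in normal coordinates at $p$ is \cite{gv}
\begin{equation}\label{eq:theta}
\theta_p(u)=1-\tfrac16\Ric(u,u)-\tfrac1{12}(\nabla_u\Ric)(u,u)+\cO(|u|^4).
\end{equation}
We always take $\eps$ sufficiently small. Constants $C$, and those implicit in $\cO(\cdot)$, depend only on the Riemannian manifold $M$. The geometric constants come from smoothness and compactness, so they are also uniform over a smooth compact one-parameter family of metrics.

\subsection{Random geometric graphs}\label{sec:rgg}

As in \cite{hb}, fix $\alpha\in(0,\frac1{6n})$ and let $\eps_N=N^{-\alpha}$. The nodes of $G_N$ are $N$ independent samples from the normalized volume measure $\mu$. Distinct nodes are adjacent when $d_M(x,y)<\eps_N$, and then $w(x,y)=d_M(x,y)$. The weighted shortest-path metric is $d_G$. We will use one result about the sample.

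\begin{theorem}[{\cite[Theorem 2]{gghs}}]\label{thm:matching}
Let $p_2=3/4$ and $p_n=1/n$ for $n\ge3$. There is a constant $A$ such that, with probability tending to $1$, some map $\cT_N$ pushes $\mu$ forward to the empirical measure of the nodes and satisfies
\[
\sup_{p\in M}d_M(p,\cT_N(p))\le D_N:=A(\log N)^{p_n}N^{-1/n}.
\]
The same holds, uniformly, for sampling from smooth densities with common positive upper and lower bounds.
\end{theorem}

Our assumption on $\alpha$ gives
\begin{equation}\label{eq:DN}
(\log N)^CD_N=o(\eps_N^6)\qquad\text{for every fixed }C.
\end{equation}

\subsection{Ollivier-Ricci curvature}

Let $\mu_x^M$ be the normalized volume measure on $B^M(x,\eps)$, and let $\mu_x^G$ be the uniform measure on the neighbors of a node $x$. Let $W_1^M$ and $W_1^G$ be the $1$-Wasserstein distances for $d_M$ and $d_G$. The manifold and graph versions of ORC are
\[
\kappa_M(x,y)=1-\frac{W_1^M(\mu_x^M,\mu_y^M)}{d_M(x,y)},\qquad
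\kappa_G(x,y)=1-\frac{W_1^G(\mu_x^G,\mu_y^G)}{w(x,y)}.
\]
We will refine the following two theorems. Neither is used in our proofs.

\begin{theorem}[\cite{ollivier}]
If $v$ is the unit direction from $x$ to a nearby point $y$, then
$\kappa_M(x,y)=\frac{\sigma_2}2\Ric(v,v)+\cO(\eps^3+\eps^2d_M(x,y))$.
\end{theorem}

\begin{theorem}[\cite{hb}]
For a random node $x_N$ of $G_N$,
\[
2(n+2)^2\eps_N^{-4}\SORC(x_N)-S(x_N)\toP0.
\]
\end{theorem}

\section{The fourth-order term of Ollivier-Ricci curvature}\label{sec:expansion}

For a unit tangent vector $v$, define
\begin{align*}
\cA(v)&:=2|\iota_vR|^2+2|R_v|^2-2\langle\Ric,R_v\rangle-3\rho^2+\frac{4S\rho}{n+2}-\Big(6+\frac{32}{2n+5}\Big)|r|^2\\
&\qquad+3(\Delta\Ric)(v,v)+3\nabla^2S(v,v),\\
\cB(v)&:=2|R_v|^2+(\nabla^2_{v,v}\Ric)(v,v).
\end{align*}

\begin{theorem}\label{thm:expansion}
Suppose that $0<\delta=d_M(x,y)\le\eps$. Let $v$ be the unit tangent vector at the midpoint of the minimizing geodesic from $x$ to $y$. Then
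\[
\kappa_M(x,y)=\frac{\sigma_2}2\Ric(v,v)+\frac{\sigma_2\delta^2}{48}\cB(v)+\frac{\sigma_4}{24}\cA(v)+\cO(\eps^6).
\]
\end{theorem}

The error is uniform as $\delta\to0$. On a Ricci-flat manifold the formula reads
\[
\kappa_M(x,y)=\frac{\sigma_2\delta^2}{24}|R_v|^2+\frac{\sigma_4}{12}\big(|\iota_vR|^2+|R_v|^2\big)+\cO(\eps^6),
\]
so ORC is strictly positive at small scales in every direction with $\iota_vR\ne0$.

Ollivier's proof of the leading term uses the signed distance to the hypersurface $\exp(v^\perp)$ as a test function and parallel transport as a coupling. We correct both. In Section~\ref{sec:test} we bend and tilt the hypersurface. In Section~\ref{sec:coupling} we compose parallel transport with a volume-preserving flow, and show that the resulting upper and lower bounds differ by $\cO(\delta\eps^6)$. In Section~\ref{sec:value} we evaluate the lower bound.

\subsection{The test function}\label{sec:test}

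Set $\lambda:=\frac4{3(2n+5)}$. For a unit vector $v\in T_mM$, consider the hypersurface
\[
H_v:=\Big\{\exp_m\Big(z-\frac\lambda2(r\cdot z)|z|^2v\Big):z\perp v,\ |z|\text{ small}\Big\}.
\]
Let $f_v(p)$ be the signed distance from $p$ to $H_v$, with $\nabla f_v(m)=v$. Let $\zeta_v(p)\in v^\perp$ be the parameter $z$ of the nearest point of $H_v$. By the inverse function theorem and compactness of the unit tangent bundle, $(f_v,\zeta_v)$ is a coordinate system on a ball of fixed radius about $m$, and it depends smoothly on $v$. By the Gauss lemma, the metric in these coordinates has the form
\begin{equation}\label{eq:gauss}
df_v^2+h_{ab}\,d\zeta_v^a\,d\zeta_v^b,
\end{equation}
with $h$ uniformly bounded. In particular, $|\nabla f_v|=1$ and $d\zeta_v(\nabla f_v)=0$. At $m$, the differential $d\zeta_v$ is the orthogonal projection onto $v^\perp$.

\begin{lemma}\label{lem:jet}
Let $V=\nabla f_v$ and $T(X,Y)=\nabla^2_{X,Y}V(m)$. Then $\nabla V(m)=0$ and $T(v,\cdot)=-R_v$. For $u=sv+z$ with $z\perp v$,
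\begin{equation}\label{eq:Tuu}
T(u,u)=-sR_vz+2\lambda(r\cdot z)z+\lambda|z|^2r+\tfrac13(R(v,z)z)^\perp.
\end{equation}
Moreover, with $\ell:=\Delta V(m)$,
\begin{equation}\label{eq:Tnorm}
\ell+r=\frac{4(n+2)}{2n+5}\,r,\qquad
|T|^2=\frac{|\iota_vR|^2+|R_v|^2}3+\frac{16(n+1)}{3(2n+5)^2}|r|^2.
\end{equation}
\end{lemma}

\begin{proof}
Choose a frame with $e_0=v$, and let $a,b,c$ range over the other $n-1$ indices. Differentiating $|V|^2=1$ gives $\nabla^2f_v(\cdot,V)=0$. The quadratic and cubic terms in $z$ of the equation $f_v|_{H_v}=0$ give
\[
\nabla^2f_v(z,z)=0,\qquad\nabla^3f_v(z,z,z)=3\lambda(r\cdot z)|z|^2
\]
at $m$. Hence $\nabla V(m)=0$. Write $T_{ijk}=T(e_i,e_j)\cdot e_k$. The full symmetrization of $T_{abc}$ is
\[
\Sigma_{abc}=\lambda(r_a\delta_{bc}+r_b\delta_{ca}+r_c\delta_{ab}).
\]

The tensor $T_{ijk}$ is symmetric in $j,k$, and differentiating $\nabla^2f_v(\cdot,V)=0$ shows that $T_{ij0}=0$. The Ricci identity says that $T_{ijk}-T_{jik}=R_{ij0k}$. It follows that $T(v,\cdot)=-R_v$. Applying the same identity to $3\Sigma_{abc}=T_{abc}+T_{bac}+T_{cab}$ gives
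\begin{equation}\label{eq:Tabc}
T_{abc}=\Sigma_{abc}+\tfrac13(R_{ab0c}+R_{ac0b}).
\end{equation}
This proves \eqref{eq:Tuu}. Taking a trace gives $\ell=((n+1)\lambda+\frac13)r$, which is the first part of \eqref{eq:Tnorm}.

Let $Q=R_{ab0c}R_{ab0c}=|\iota_vR|^2-2|R_v|^2$. Squaring the Bianchi identity $R_{ab0c}-R_{ac0b}=-R_{bc0a}$ gives $R_{ab0c}R_{ac0b}=Q/2$. The second summand in \eqref{eq:Tabc} therefore has squared norm $Q/3$, and it is orthogonal to every symmetric tensor. Thus $|T|^2=|R_v|^2+Q/3+3(n+1)\lambda^2|r|^2$, as claimed.
\end{proof}

For the rest of Section~\ref{sec:expansion}, let $\gamma\colon[-\frac\delta2,\frac\delta2]\to M$ be the unit-speed geodesic from $x$ to $y$, with $m=\gamma(0)$ and $v=\gamma'(0)$. We identify the tangent spaces along $\gamma$ by parallel transport. Define
\begin{equation}\label{eq:eta}
\eta:=-\frac{3\lambda}2\eps^2r=-\frac{\sigma_2}2(\ell+r),\qquad v':=\frac{v+\eta}{|v+\eta|}=v+\eta+\cO(\eps^4).
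\end{equation}
Our test function is $f:=f_{v'}$, and we put $\zeta:=\zeta_{v'}$. The symbols $\rho,r,\ell,T$, and $\perp$ continue to refer to $v$. Note that $f-f_v$ and $\zeta-\zeta_v$ are $\cO(\eps^2)$ in every $C^k$ norm.

\subsection{The test function is nearly optimal}\label{sec:coupling}

Let $B$ be the closed ball of radius $\eps$ in $T_mM$. For $u=sv+z\in B$ with $z\perp v$, define
\begin{align*}
Y(u)&:=\eta-sR_vz+\lambda(r\cdot z)z+\frac\lambda2|z|^2r+\frac23(R(v,z)z)^\perp\\
&\qquad+\Big(R_vz\cdot z+\frac\rho2(|u|^2-\eps^2)+\frac{3\lambda}2s(r\cdot z)\Big)v.
\end{align*}

\begin{lemma}\label{lem:Y}
We have $|Y|\le C\eps^2$ on $B$. The flow $\Phi_t$ of $Y$ preserves $B$ and Lebesgue measure. Moreover,
\begin{equation}\label{eq:Yperp}
Y(u)^\perp=\eta+\tfrac12T(u,u)+\tfrac12(R(v,u)u)^\perp.
\end{equation}
\end{lemma}

\begin{proof}
The bound is immediate. Since $R(v,z)z\perp z$,
\[
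Y(u)\cdot u=\tfrac12(|u|^2-\eps^2)(\rho s+3\lambda\,r\cdot z),
\]
so $Y$ is tangent to $\partial B$. On $v^\perp$, the fields $R_vz$, $(r\cdot z)z$, $|z|^2r$, and $(R(v,z)z)^\perp$ have divergences $\rho$, $n\,r\cdot z$, $2\,r\cdot z$, and $-r\cdot z$. Therefore
\[
\dv Y=-s\rho+\Big((n+1)\lambda-\frac23\Big)r\cdot z+s\rho+\frac{3\lambda}2\,r\cdot z=0
\]
by our choice of $\lambda$. Finally, \eqref{eq:Yperp} follows from \eqref{eq:Tuu} and $R(v,u)u=-sR_vz+R(v,z)z$.
\end{proof}

Write $\cM_\eps\phi(p):=\int\phi\,d\mu_p^M$ for the mean of a function over a ball.

\begin{lemma}\label{lem:duality}
We have
\[
0\le W_1^M(\mu_x^M,\mu_y^M)-\big(\cM_\eps f(y)-\cM_\eps f(x)\big)\le C\delta\eps^6.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $f$ is $1$-Lipschitz on a convex ball containing both supports. For the second, we construct a coupling $(p,q)$ of $\mu_x^M$ and $\mu_y^M$ such that
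\begin{equation}\label{eq:goal}
f(q)-f(p)\ge\delta/2,\qquad|\zeta(q)-\zeta(p)|\le C\delta\eps^3.
\end{equation}
This is enough. Indeed, joining $p$ to $q$ by a straight segment in the coordinates \eqref{eq:gauss} gives
\[
d_M(p,q)\le\sqrt{(f(q)-f(p))^2+C\delta^2\eps^6}\le f(q)-f(p)+C\delta\eps^6,
\]
and we take expectations.

\emph{The coupling.} For $u\in B$, let $P_t(u)=\exp_{\gamma(t)}(u)$ and $c_u(t)=P_t(\Phi_tu)$. The map $u\mapsto c_u(t)$ is a diffeomorphism from $B$ onto $B^M(\gamma(t),\eps)$ with uniformly bounded derivative. By Lemma~\ref{lem:Y}, the pullback of $\mu^M_{\gamma(t)}$ has a density $h_t(u)$ proportional to $\theta_{\gamma(t)}(\Phi_tu)$, with respect to normalized Lebesgue measure on $B$.

The function $\theta_{\gamma(t)}(u)-1$ is smooth and vanishes to second order at $u=0$ for every $t$. Its $t$-derivative on $B$ is therefore $\cO(\eps^2)$, and its $u$-derivative is $\cO(\eps)$. It follows that $h_t=1+\cO(\eps^2)$ and $h_{\delta/2}-h_{-\delta/2}=\cO(\delta\eps^2)$. By Lemma~\ref{lem:moser}, there is a map $\Psi\colon B\to B$ that pushes $h_{-\delta/2}$ to $h_{\delta/2}$ and moves points by at most $C\delta\eps^3$. Sample $u$ from $h_{-\delta/2}$ and set
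\[
p=c_u(-\delta/2),\qquad q=c_{\Psi(u)}(\delta/2).
\]
This is a coupling of $\mu_x^M$ and $\mu_y^M$, and $q$ lies within $C\delta\eps^3$ of $c_u(\delta/2)$.

\emph{The displacement.} We identify vectors at $c_u(t)$ with vectors at $m$ by parallel transport, first radially to $\gamma(t)$ and then along $\gamma$. The vector $\partial_tP_t(u)$ is the value at time $1$ of the Jacobi field along $\tau\mapsto P_t(\tau u)$ with initial value $v$ and initial derivative $0$. It equals $v-\frac12R(v,u)u+\cO(\eps^3)$. Since $dP_t=I+\cO(\eps^2)$ and $\Phi_tu=u+\cO(\eps^3)$, we obtain
\[
c_u'(t)=v+Y(u)-\tfrac12R(v,u)u+\cO(\eps^3).
\]
Taylor expansion of $\nabla f$ along the same two geodesics, using Lemma~\ref{lem:jet} and $T(v,v)=0$, gives
\[
\nabla f(c_u(t))=v+\eta-tR_vu+\tfrac12T(u,u)+\cO(\eps^3).
\]
Thus $c_u'-\nabla f=\cO(\eps^2)$, and \eqref{eq:Yperp} shows that $(c_u'-\nabla f)^\perp=tR_vu+\cO(\eps^3)$. The differential $d\zeta$ annihilates $\nabla f$ and is within $\cO(\eps)$ of the projection onto $v^\perp$. Consequently,
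\[
\frac d{dt}f(c_u(t))=1+\cO(\eps^2),\qquad\frac d{dt}\zeta(c_u(t))=tR_vu+\cO(\eps^3).
\]
The term $tR_vu$ integrates to zero over $[-\frac\delta2,\frac\delta2]$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Evaluating the test function}\label{sec:value}

The mean-value expansion in Lemma~\ref{lem:mean} states that
\begin{equation}\label{eq:mean}
\cM_\eps\phi=\phi+\frac{\sigma_2}2\Delta\phi+\frac{\sigma_4}{24}L\phi+\cO(\eps^6)
\end{equation}
in the $C^1$ norm, where
\[
L\phi:=3\Delta^2\phi-2\langle\Ric,\nabla^2\phi\rangle-3\nabla S\cdot\nabla\phi+\frac4{n+2}S\Delta\phi.
\]
The derivative of $Lf_v$ involves five derivatives of $f_v$. The eikonal equation reduces it to the three that we know.

\begin{lemma}\label{lem:bochner}
We have $(\Delta f_v\circ\gamma)'''(0)=-\cB(v)$. At $m$, we have $\nabla\Delta f_v=\ell-\Ric(v)$ and
\begin{align*}
v\cdot\nabla Lf_v&=-3|\ell+r|^2+6|r|^2+3\rho^2-6|T|^2-3(\Delta\Ric)(v,v)\\
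&\qquad+2\langle\Ric,R_v\rangle-3\nabla^2S(v,v)-\frac{4S\rho}{n+2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $V=\nabla f_v$ and $Z=\nabla\Delta f_v$. The commutation rule $\nabla\Delta\phi=\Delta\nabla\phi-\Ric(\nabla\phi)$ gives $Z(m)=\ell-r-\rho v$. Because $|V|=1$, Bochner's formula reads
\begin{equation}\label{eq:bochner}
V\cdot Z+|\nabla V|^2+\Ric(V,V)=0.
\end{equation}
The geodesic $\gamma$ is normal to $H_v$, so $V=\gamma'$ along it. Also $\nabla V(\gamma(t))=-tR_v+\cO(t^2)$ by Lemma~\ref{lem:jet}. Differentiating \eqref{eq:bochner} twice along $\gamma$ proves the first claim.

Now apply $\Delta$ to \eqref{eq:bochner} at $m$, where $\nabla V=0$. This gives
\[
\ell\cdot(\ell-r)+v\cdot\Delta Z+2|T|^2+(\Delta\Ric)(v,v)+2\,\ell\cdot r=0.
\]
We have $\nabla\Delta^2f_v=\Delta Z-\Ric(Z)$ and $\Ric(Z,v)=\ell\cdot r-|r|^2-\rho^2$. Hence
\[
v\cdot\nabla\Delta^2f_v=-|\ell+r|^2+2|r|^2+\rho^2-2|T|^2-(\Delta\Ric)(v,v).
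\]
By Lemma~\ref{lem:jet}, the derivatives in the direction $v$ of $\langle\Ric,\nabla^2f_v\rangle$, $\nabla S\cdot\nabla f_v$, and $S\Delta f_v$ are $-\langle\Ric,R_v\rangle$, $\nabla^2S(v,v)$, and $-S\rho$. Substituting into the definition of $L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Write $[\phi]=(\phi(y)-\phi(x))/\delta$, which is the mean of $\nabla\phi\cdot\gamma'$ along $\gamma$. By Lemma~\ref{lem:duality} and \eqref{eq:mean},
\[
1-\kappa_M(x,y)=[f]+\frac{\sigma_2}2[\Delta f]+\frac{\sigma_4}{24}[Lf]+\cO(\eps^6).
\]
We evaluate the three terms in turn.

Regard $\nabla f_{v'}(\gamma(t))-v'$ as a smooth function of the unit vector $v'$ and of $t$. It vanishes to second order at $t=0$, and it vanishes identically when $v'=v$. It is therefore $\cO(t^2|v'-v|)=\cO(\eps^4)$. Since $\nabla f$ and $\gamma'$ are unit vectors, $\nabla f\cdot\gamma'=1-\frac12|\nabla f-\gamma'|^2$, and so
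\[
[f]=1-\tfrac12|\eta|^2+\cO(\eps^6).
\]

Next, $\nabla\Delta f(m)=\ell'-\Ric(v')$, where $\ell'$ is the vector $\ell$ associated with $v'$. Because $\ell'\perp v'$, we have $\ell'\cdot v=\ell'\cdot(v-v')=-\ell\cdot\eta+\cO(\eps^4)$. Taylor expansion about the midpoint and Lemma~\ref{lem:bochner} give
\[
[\Delta f]=-\rho-\eta\cdot(\ell+r)-\frac{\delta^2}{24}\cB(v)+\cO(\eps^4),\qquad[Lf]=v\cdot\nabla Lf_v+\cO(\eps^2).
\]

Substituting \eqref{eq:eta} and $\sigma_2^2=\frac{n+4}{n+2}\sigma_4$, we find
\[
1-\kappa_M(x,y)=1-\frac{\sigma_2}2\rho-\frac{\sigma_2\delta^2}{48}\cB(v)+\frac{\sigma_4}{24}\Big(\frac{3(n+4)}{n+2}|\ell+r|^2+v\cdot\nabla Lf_v\Big)+\cO(\eps^6).
\]
By \eqref{eq:Tnorm},
\[
\frac6{n+2}|\ell+r|^2-6|T|^2=\frac{32}{2n+5}|r|^2-2|\iota_vR|^2-2|R_v|^2.
\]
Together with Lemma~\ref{lem:bochner}, this shows that the expression in parentheses is $-\cA(v)$.
\end{proof}

\section{Graph averages retain the fourth-order term}\label{sec:graph}

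We now compare averages over the neighbors of a node with integrals over a ball. We follow \cite{tw,hb} in using Theorem~\ref{thm:matching} for this purpose. An unweighted mean is sensitive to very short edges, and we want estimates at every node, so we also control the closest pair of nodes.

In this section $\eps=\eps_N$, $D=D_N$, and $N$ is large. We work on the event that $\cT_N$ exists and that any two nodes are at distance at least $N^{-2/n}/\log N$. By a union bound, the second condition fails with probability at most $C(\log N)^{-n}$, so the probability of our event tends to $1$. Let $\omega_n$ be the volume of the Euclidean unit ball.

\begin{lemma}\label{lem:quadrature}
Uniformly over nodes, $\deg(x)=(1+o(1))N\omega_n\eps^n/\vol(M)$. Suppose that a function $F$ on $B^M(x,\eps)\setminus\{x\}$ satisfies
\begin{equation}\label{eq:class}
|F|\le1,\qquad|F(p)-F(q)|\le\frac{d_M(p,q)}{d_M(x,p)}\quad\text{for all }p,q.
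\end{equation}
Then $|\avg_xF-\int F\,d\mu_x^M|\le CD/\eps$.
\end{lemma}

\begin{proof}
Set $F=0$ outside the open punctured ball, so that $\frac1N\sum_{y\sim x}F(y)=\int F\circ\cT_N\,d\mu$. If $D<d_M(x,p)<\eps-D$, then $|F(\cT_Np)-F(p)|\le D/d_M(x,p)$. The integral of this bound over the ball is at most $CD\eps^{n-1}$ because $n\ge2$. If $d_M(x,p)>\eps+D$, both values are zero. The remaining points form a set of measure at most $CD\eps^{n-1}$. Hence
\[
\Big|\frac1N\sum_{y\sim x}F(y)-\int F\,d\mu\Big|\le CD\eps^{n-1}.
\]
The case $F=1$ gives the degree estimate. Dividing the general estimate by this case gives the second claim.
\end{proof}

\begin{lemma}\label{lem:edge}
Every edge satisfies $|\kappa_G(x,y)-\kappa_M(x,y)|\le CD/w(x,y)$.
\end{lemma}

\begin{proof}
If $\phi$ is $1$-Lipschitz and $\phi(x)=0$, then $\phi/\eps$ satisfies \eqref{eq:class}. Kantorovich duality and Lemma~\ref{lem:quadrature} give $W_1^M(\mu_x^G,\mu_x^M)\le CD$, and likewise for $y$.

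Let $p\sim x$ and $q\sim y$, so that $d_M(p,q)\le3\eps$. Divide a minimizing geodesic from $p$ to $q$ into four equal parts, and apply $\cT_N$ to the three interior division points. Consecutive nodes are within $\frac34\eps+2D<\eps$ of each other. Thus $d_M(p,q)\le d_G(p,q)\le d_M(p,q)+6D$. It follows that $|W_1^G(\mu_x^G,\mu_y^G)-W_1^M(\mu_x^M,\mu_y^M)|\le CD$.
\end{proof}

\begin{lemma}\label{lem:short}
If $j\in\{1,2\}$ and $2j\le n$, then $\avg_xw^{-j}\le(\log N)^C\eps^{-2j}$ at every node.
\end{lemma}

\begin{proof}
If $w(x,y)\ge D$ and $\cT_N(p)=y$, then $d_M(x,p)\le2w(x,y)$. The sum of $w^{-j}$ over such neighbors is therefore at most
\[
2^jN\int_{B^M(x,2\eps)}d_M(x,p)^{-j}\,d\mu(p)\le CN\eps^{n-j}.
\]
There are at most $N\mu(B^M(x,2D))\le(\log N)^C$ other neighbors, and each contributes at most $N^{2j/n}(\log N)^j$. Since $\eps\ge N^{-1/n}$ and $2j\le n$, we have $N^{2j/n}\le N\eps^{n-2j}$. Now divide by the degree.
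\end{proof}

Let $\E_x$ denote expectation over $y$ sampled from $\mu_x^M$, and write $t=d_M(x,y)$.

\begin{lemma}\label{lem:transfer}
Uniformly over nodes,
\begin{gather*}
\SORC(x)=\E_x[t^2\kappa_M]+o(\eps^6),\qquad\avg_xw^2=\E_x[t^2]+o(\eps^6),\\
\MORC(x)=\E_x[\kappa_M]+o(\eps^4).
\end{gather*}
If $n\ge4$, then also $\avg_x\kappa_G^2=\E_x[\kappa_M^2]+o(\eps^4)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:expansion}, $|\kappa_M|\le1$ for pairs within distance $\eps$. Subdividing geodesics gives $W_1^M(\mu_p^M,\mu_q^M)\le2d_M(p,q)$ for all $p,q$. The function $p\mapsto d_M(x,p)\kappa_M(x,p)$ is therefore $3$-Lipschitz, and on the punctured ball
\[
d_M(x,p)\,|\kappa_M(x,p)-\kappa_M(x,q)|\le4d_M(p,q).
\]
Thus $\kappa_M$, $t/\eps$, and their products satisfy \eqref{eq:class} up to constant factors. Lemma~\ref{lem:quadrature} and \eqref{eq:DN} prove all the claims with $\kappa_M$ in place of $\kappa_G$.

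By Lemmas~\ref{lem:edge} and~\ref{lem:short}, replacing $\kappa_M$ by $\kappa_G$ changes $\avg_xw^2\kappa_M$ by at most $CD\eps$, and changes $\avg_x\kappa_M$ by at most $(\log N)^CD\eps^{-2}$. For $n\ge4$, it changes $\avg_x\kappa_M^2$ by at most $(\log N)^C(D\eps^{-2}+D^2\eps^{-4})$. These errors are small enough by \eqref{eq:DN}.
\end{proof}

\section{Main Results}

Three scalar invariants appear when we average Theorem~\ref{thm:expansion}:
\begin{align*}
\Gamma&:=3|R|^2-6|E|^2+\frac2nS^2+8\Delta S,\\
\Lambda&:=(2n+7)|R|^2-\Big(8n+8+\frac{32n}{2n+5}\Big)|E|^2-\frac{n+8}nS^2+6(n+2)\Delta S,\\
\Omega&:=(7n+20)|R|^2-\Big(22n+28+\frac{64n}{2n+5}\Big)|E|^2-\frac{28}nS^2+20(n+2)\Delta S.
\end{align*}
They are related by $\Omega=(n+2)\Gamma+2\Lambda-\frac{16}nS^2$.

\subsection{The limit of the gap}

The next lemma shows that the mean curvature of the edges of length $t$ is, to fourth order, an affine function of $t^2$ whose slope is a multiple of $\Gamma$.

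\begin{lemma}\label{lem:radial}
For $0<t\le\eps$, with all invariants evaluated at $x$,
\[
\E_x[\kappa_M\mid t]=\frac{\sigma_2}{2n}\Big(S+\frac{t^2\,\Gamma}{24(n+2)}+\frac{\eps^2\Lambda}{12(n+2)(n+4)}\Big)+\cO(\eps^5).
\]
Moreover, $\var_x(\kappa_M)=\dfrac{\eps^4|E|^2}{2n(n+2)^3}+\cO(\eps^5)$.
\end{lemma}

\begin{proof}
Let $y=\exp_x(tv)$, where now $v$ is a unit vector at $x$. Write $\rho'=(\nabla_v\Ric)(v,v)$ and $\rho''=(\nabla^2_{v,v}\Ric)(v,v)$. The Ricci curvature at the midpoint is $\rho+\frac t2\rho'+\frac{t^2}8\rho''+\cO(t^3)$, so Theorem~\ref{thm:expansion} gives
\[
\kappa_M(x,y)=\frac{\sigma_2}2\Big(\rho+\frac t2\rho'+\frac{t^2}6\rho''+\frac{t^2}{12}|R_v|^2\Big)+\frac{\sigma_4}{24}\cA(v)+\cO(\eps^5).
\]
Let a bar denote the uniform average over unit vectors. By \eqref{eq:theta}, the conditional density of $v$ given $t$ is $1-\frac{t^2}6(\rho-\frac Sn)+\cO(t^3)$. Since $\rho'$ is odd in $v$,
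\[
\E_x[\kappa_M\mid t]=\frac{\sigma_2}2\Big(\frac Sn+\frac{t^2}{12}\,\overline{2\rho''+|R_v|^2-2(\rho-S/n)^2}\Big)+\frac{\sigma_4}{24}\overline{\cA}+\cO(\eps^5).
\]
By Lemma~\ref{lem:sphere}, the two averages are $\Gamma/(2n(n+2))$ and $\Lambda/(n(n+2))$. This proves the first claim. The second follows from $\kappa_M=\frac{\sigma_2}2\rho+\cO(\eps^3)$ and the same lemma.
\end{proof}

\begin{theorem}\label{thm:main}
On events whose probability tends to $1$, the following hold uniformly over the nodes $x$ of $G_N$:
\begin{align}
\gap(x)&=\frac{\eps_N^4\,\Gamma(x)}{12n(n+2)^3(n+4)}+o(\eps_N^4),\label{eq:gap}\\
\frac{2(n+2)^2}{\eps_N^4}\SORC(x)&=S(x)+\frac{\eps_N^2\,\Omega(x)}{24(n+2)(n+4)}+o(\eps_N^2),\label{eq:sorc}\\
\MORC(x)&=\frac{\eps_N^2\,S(x)}{2n(n+2)}+\cO(\eps_N^4),\label{eq:morc}\\
\VORC(x)&=\frac{\eps_N^4\,|E(x)|^2}{2n(n+2)^3}+o(\eps_N^4)\qquad\text{if }n\ge4.\label{eq:vorc}
\end{align}
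\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to prove the corresponding statements for $\E_x$. Equations \eqref{eq:morc} and \eqref{eq:vorc} follow directly from Lemma~\ref{lem:radial}.

By \eqref{eq:theta}, the density of $t$ on $[0,\eps]$ is proportional to $t^{n-1}(1-\frac{St^2}{6n}+\cO(t^4))$. Therefore
\[
\E_x[t^2]=n\sigma_2\Big(1-\frac{2S\eps^2}{3n(n+2)(n+4)}+\cO(\eps^4)\Big),\qquad
\frac{\E_x[t^4]}{\E_x[t^2]}=\frac{n+2}{n+4}\eps^2+\cO(\eps^4).
\]
Up to $\cO(\eps^5)$, we thus obtain $\E_x[\kappa_M]$ by substituting $t^2=\frac n{n+2}\eps^2$ in Lemma~\ref{lem:radial}, and we obtain $\E_x[t^2\kappa_M]/\E_x[t^2]$ by substituting $t^2=\frac{n+2}{n+4}\eps^2$. These two values of $t^2$ differ by $\frac{4\eps^2}{(n+2)(n+4)}$, which gives \eqref{eq:gap}. The second substitution reads
\[
\frac{\E_x[t^2\kappa_M]}{\E_x[t^2]}=\frac{\sigma_2}{2n}\Big(S+\eps^2\,\frac{(n+2)\Gamma+2\Lambda}{24(n+2)(n+4)}+\cO(\eps^3)\Big).
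\]
Multiplying by $\E_x[t^2]$ gives \eqref{eq:sorc}.
\end{proof}

\subsection{Geometric and topological consequences}

\begin{corollary}\label{cor:sign}
The quantity $\frac1{N\eps_N^4}\sum_x\gap(x)$ converges in probability to a constant.
\begin{enumerate}
\item If $n\le3$, the limit is nonnegative, and it is zero only if $M$ is flat.
\item If $n=4$, the limit is nonnegative, and it is zero exactly when $\Weyl=0$ and $S=0$.
\item For every $n\ge5$, there is a closed $n$-manifold for which the limit is negative.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:gap} and the law of large numbers, the limit is a positive multiple of $\int_M\Gamma$. The term $8\Delta S$ integrates to zero. For $n=2$ we have $E=0$ and $|R|^2=S^2$, and for $n\ge3$ we use \eqref{eq:decomp}. In dimensions $2$, $3$, and $4$, the function $\Gamma-8\Delta S$ equals
\[
4S^2,\qquad6|E|^2+\tfrac53S^2,\qquad3|\Weyl|^2+S^2,
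\]
respectively. For $n\ge5$, take the product of the unit sphere $S^{n-2}$ with a closed hyperbolic surface, scaled so that the product has $S=0$. Then $\Gamma=3|R|^2-6|\Ric|^2$. The surface contributes zero to this expression, and the sphere contributes $-6(n-2)(n-3)(n-4)$.
\end{proof}

\begin{corollary}\label{cor:cgb}
If $n=4$, then
\begin{gather}
\sum_{x\in G_N}\frac{432\gap(x)}{\deg(x)}\toP\frac1{96\pi^2}\int_M\big(3|\Weyl|^2+S^2\big),\label{eq:total}\\
\sum_{x\in G_N}\frac{432\gap(x)-54\VORC(x)-6\MORC(x)^2}{\deg(x)}\toP\chi(M).\label{eq:cgb}
\end{gather}
In particular, the limit in \eqref{eq:total} is at least $\chi(M)$, with equality exactly when $M$ is Ricci-flat.
\end{corollary}

\begin{proof}
We have $\omega_4=\pi^2/2$. By Lemma~\ref{lem:quadrature} and the law of large numbers, every continuous function $F$ satisfies
\[
\sum_x\frac{\eps_N^4F(x)}{\deg(x)}\toP\frac2{\pi^2}\int_MF.
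\]
By Theorem~\ref{thm:main}, the quantities $432\gap$, $54\VORC$, and $6\MORC^2$ equal $\eps_N^4\Gamma/192$, $\eps_N^4|E|^2/32$, and $\eps_N^4S^2/384$, up to uniform errors $o(\eps_N^4)$. This proves \eqref{eq:total}, and shows that the sum in \eqref{eq:cgb} converges to
\[
\frac1{32\pi^2}\int_M\Big(|\Weyl|^2-2|E|^2+\frac{S^2}6\Big).
\]
This is $\chi(M)$ by the Chern-Gauss-Bonnet theorem \cite[Chapter 6]{besse}. The two limits differ by $\frac1{96\pi^2}\int_M(6|E|^2+\frac12S^2)$.
\end{proof}

Gray and Vanhecke \cite{gv} found non-flat manifolds on which small balls have Euclidean volume up to relative error $\cO(\eps^6)$. The pair of scalar Ollivier-Ricci curvatures admits no analogous example.

\begin{corollary}\label{cor:flat}
The manifold $M$ is flat if and only if
\[
\eps_N^{-6}\max_x|\SORC(x)|\toP0\qquad\text{and}\qquad\eps_N^{-4}\max_x|\MORC(x)|\toP0.
\]
\end{corollary}

\begin{proof}
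The nodes become dense in $M$, and $\avg_xw^2$ is comparable to $\eps_N^2$. By \eqref{eq:gap} and \eqref{eq:sorc}, the two conditions are therefore equivalent to $S=\Omega=\Gamma=0$ on $M$. This holds if $M$ is flat. Conversely, $S=\Gamma=0$ gives $|R|^2=2|E|^2$, and then
\[
0=\Omega=\Big(12-8n-\frac{64n}{2n+5}\Big)|E|^2.
\]
The coefficient is negative, so $E=0$ and $R=0$.
\end{proof}

A K3 surface has a non-flat Ricci-flat metric \cite{yau} and no metric of positive scalar curvature \cite{lich}. This obstruction does not carry over to $\SORC$, even for graphs that approximate a smooth metric.

\begin{corollary}\label{cor:k3}
Suppose that $(M,g)$ is Ricci-flat and not flat. There is a smooth function $\phi$ such that, if $G_N$ is constructed from the metric $g_N=e^{2\eps_N^2\phi}g$, then with probability tending to $1$ we have $\SORC(x)>0$ at every node.
\end{corollary}

\begin{proof}
Let $F=\frac{7n+20}{24(n+2)(n+4)}|R|^2$, and let $F_0>0$ be its mean over $M$. Solve $2(n-1)\Delta\phi=F-F_0$. The scalar curvature of $g_N$ is
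\[
-2(n-1)\eps_N^2\Delta\phi+\cO(\eps_N^4)=\eps_N^2(F_0-F)+\cO(\eps_N^4),
\]
and its invariant $\Omega$ is $(7n+20)|R|^2+\cO(\eps_N^2)$. All our estimates, including Theorem~\ref{thm:matching}, are uniform over the metrics $e^{2\tau\phi}g$ with $0\le\tau\le1$. Hence \eqref{eq:sorc} applies to $g_N$, and its right-hand side is $\eps_N^2F_0+o(\eps_N^2)$.
\end{proof}

\section{Examples}

On the unit sphere we can check Theorem~\ref{thm:expansion} against an exact solution. Reflection in the great sphere bisecting $x$ and $y$ carries $(\mu_x^M-\mu_y^M)^+$ to $(\mu_x^M-\mu_y^M)^-$ along gradient lines of the signed distance to that great sphere. This signed distance is therefore an optimal test function. Differentiating its mean under a rotation gives
\[
\lim_{y\to x}\big(1-\kappa_M(x,y)\big)=\frac{\int_{|u|\le\sin\eps}(1-u_1^2)^{-1/2}\,du}{\int_{|u|\le\sin\eps}(1-|u|^2)^{-1/2}\,du},\qquad u\in\R^n.
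\]
The right-hand side expands as
\[
1-\frac{\sigma_2}2(n-1)-\frac{\sigma_4}{24}\cdot\frac{(n-1)(22-3n-n^2)}{n+2}+\cO(\eps^6).
\]
This agrees with our value $\cA=6(n-1)-5(n-1)^2+\frac{4n(n-1)^2}{n+2}$.

The experiments in \cite{hb} use the unit spheres of dimensions $2$, $3$, and $4$. On the unit sphere $\Omega=n(n-1)(68-14n)$, so the scaled $\SORC$ in these three cases is, up to $o(\eps_N^2)$,
\[
2+\tfrac5{36}\eps_N^2,\qquad6+\tfrac{13}{70}\eps_N^2,\qquad12+\tfrac18\eps_N^2.
\]
On $S^4$ we have $\gap\sim\eps_N^4/576$, $\MORC\sim\eps_N^2/4$, $\VORC=o(\eps_N^4)$, and $\sum_x1/\deg(x)\sim16/(3\eps_N^4)$. The sum in \eqref{eq:cgb} thus tends to $\frac{16}3(\frac34-\frac38)=2$. On a Ricci-flat K3 surface, the mean and the variance contribute nothing in the limit, and the gap alone gives $24$.

\section{Conclusions}

After normalization, weighting the incident edges by squared length does not change the limit of the mean Ollivier-Ricci curvature. Its effect appears at order $\eps^4$, through a dependence of ORC on edge length that is governed by the full Riemann tensor. This effect exceeds the sampling error throughout the regime considered in \cite{hb}. In dimension four, it determines the Euler characteristic together with the mean and variance of the edge curvatures.

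Our statements about graphs are asymptotic, and they assume uniform sampling and exact geodesic edge lengths. We have not optimized the range of $\alpha$ or tested how many nodes are needed in practice.

\appendix
\section{Technical Details}

The first lemma is a quantitative form of Moser's argument \cite{moser}.

\begin{lemma}\label{lem:moser}
Let $h_0,h_1\ge\frac12$ be smooth probability densities with respect to normalized Lebesgue measure on a closed Euclidean ball $B$ of radius $\eps$. There is a map $\Psi\colon B\to B$ that pushes $h_0$ to $h_1$ and satisfies $|\Psi(u)-u|\le C\eps\|h_1-h_0\|_\infty$.
\end{lemma}

\begin{proof}
By scaling, assume that $\eps=1$. Solve $\Delta\psi=h_0-h_1$ with Neumann boundary condition. The $W^{2,p}$ estimate with $p>n$ gives $\|\nabla\psi\|_\infty\le C\|h_1-h_0\|_\infty$. Let $h_\tau=(1-\tau)h_0+\tau h_1$. The field $X_\tau=\nabla\psi/h_\tau$ is tangent to $\partial B$ and satisfies $\partial_\tau h_\tau+\dv(h_\tau X_\tau)=0$. Its time-one flow is the required map.
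\end{proof}

The second lemma is the version for balls of the mean-value expansion of Gray and Willmore \cite{gw}. We include the calculation.

\begin{lemma}\label{lem:mean}
Equation \eqref{eq:mean} holds locally in $C^1$, uniformly over smooth compact families of smooth functions $\phi$.
\end{lemma}

\begin{proof}
The mean $\cM_\eps\phi(p)$ is the ratio of the integrals of $\phi(\exp_p\eps u)\theta_p(\eps u)$ and $\theta_p(\eps u)$ over the unit ball of $T_pM$. It is smooth in $(p,\eps)$ and even in $\eps$. This gives the form of the remainder, and it remains to find the coefficients.

A uniform point $u$ of the Euclidean $\eps$-ball has moments
\[
\E[u_iu_j]=\sigma_2\delta_{ij},\qquad\E[u_iu_ju_ku_l]=\sigma_4(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
One of the three double traces of $\nabla^4\phi$ is $\Delta^2\phi$. The other two equal
\[
\dv(\Delta\nabla\phi)=\Delta^2\phi+\langle\Ric,\nabla^2\phi\rangle+\tfrac12\nabla S\cdot\nabla\phi.
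\]
By \eqref{eq:theta} and $\dv\Ric=\frac12\nabla S$, the mean of $(\phi(\exp_pu)-\phi(p))\theta_p(u)$ is
\begin{align*}
&\frac{\sigma_2}2\Delta\phi+\frac{\sigma_4}{24}\big(3\Delta^2\phi+2\langle\Ric,\nabla^2\phi\rangle+\nabla S\cdot\nabla\phi\big)\\
&\qquad-\frac{\sigma_4}{12}\big(S\Delta\phi+2\langle\Ric,\nabla^2\phi\rangle\big)-\frac{\sigma_4}6\nabla S\cdot\nabla\phi+\cO(\eps^6).
\end{align*}
Divide by $\E[\theta_p]=1-\sigma_2S/6+\cO(\eps^4)$ and use $\sigma_2^2-\sigma_4=\frac2{n+2}\sigma_4$.
\end{proof}

\begin{lemma}\label{lem:sphere}
For a function $F$ of the unit vector $v\in T_xM$, let $I(F)=n(n+2)\overline F$. Then
\begin{align*}
I(\rho)&=(n+2)S,&I\big((\rho-S/n)^2\big)&=2|E|^2,\\
I(|r|^2)&=n|E|^2,&I(|R_v|^2)&=\tfrac32|R|^2+|E|^2+\tfrac1nS^2,\\
I(|\iota_vR|^2)&=(n+2)|R|^2,&I(\langle\Ric,R_v\rangle)&=(n+2)\big(|E|^2+\tfrac1nS^2\big),\\
I(\rho'')&=2\Delta S,&I\big((\Delta\Ric)(v,v)\big)&=I\big(\nabla^2S(v,v)\big)=(n+2)\Delta S.
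\end{align*}
Consequently, $I(\cA)=\Lambda$ and $I\big(2\rho''+|R_v|^2-2(\rho-S/n)^2\big)=\Gamma/2$.
\end{lemma}

\begin{proof}
Contract each tensor with
\[
I(v_iv_j)=(n+2)\delta_{ij}\qquad\text{or}\qquad I(v_iv_jv_kv_l)=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk},
\]
and use $|\Ric|^2=|E|^2+S^2/n$. For $|r|^2$, use $|r|^2=|\Ric(v)|^2-\rho^2$. For $|R_v|^2$, use $R_{iklj}R_{ilkj}=\frac12|R|^2$, which follows from the first Bianchi identity. For $\rho''$, use $\dv\Ric=\frac12\nabla S$. The last two formulas are linear combinations of the others.
\end{proof}

\end{document}
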